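# A Sharp Dimension Threshold for Double Robustness in Weighted Regression Estimation of Treatment Regimes

Claude

*Autonomous unpublished manuscript*

Dynamic weighted ordinary least squares (dWOLS) estimates a treatment rule by regressing the outcome on covariates and their interactions with treatment, using weights that protect against misspecified main effects. When tailoring variables are selected from data, strong heredity and concern about confounding both lead to a large regression. We ask how large it can be before the protection is lost. With $n$ patients, $p$ main effects and $q\ge2$ blip parameters, the usual weights leave a worst-case bias of exact order $(p+q)/n$, even when the nonconstant propensity score $\pi$ is known. Other weights remove this bias up to a sharp threshold, above which no bounded, nondegenerate weight function does. When every covariate is a candidate tailoring variable, the threshold is $p=n\,E\min(\pi,1-\pi)$. In general, it is the point at which the study ceases to contain a randomized trial large enough to fit the model. Below the threshold, explicit weights give root-$n$ estimates and consistent selection of tailoring variables, without sparsity of the main effects or Gaussian covariates.

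## 1 Introduction

A dynamic treatment regime recommends treatment on the basis of a patient's history. The dWOLS method of Wallace and Moodie (2015) estimates such a regime by weighted regression. If the weights satisfy the balancing condition
$$\pi(x)w(1,x)=\{1-\pi(x)\}w(0,x),\tag{1}$$
then the treatment effect, or blip, is estimated consistently even when the treatment-free model is wrong. Nadi and Wallace (2025) review the many extensions of this idea.

Bian, Moodie, Shortreed and Bhatnagar (2021) introduced penalized dWOLS (pdWOLS) to select tailoring variables. Several features of their proposal enlarge the regression. Strong heredity requires a main effect for each interaction. The adaptive penalty factors come from an unpenalized fit of the full model. The authors also suggest leaving main effects unpenalized, when the dimension allows, so that weak confounders are not dropped. Their theory keeps the dimension fixed, although one of their simulations fits 22 coefficients to 100 patients, and their high-dimensional simulation has no confounding. How many terms can the regression contain and still be doubly robust, under the best choice of weights?

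Existing results do not answer this question. Penalized A-learning (Shi et al., 2018) relies on sparsity. Yadlowsky (2022) and Jiang et al. (2022) let the dimension be proportional to $n$, but their guarantees for augmented estimators use a correct linear outcome model. Lei and Ding (2021) study the leverage bias of regression adjustment in completely randomized experiments. The closest work is that of Celentano and Wainwright (2023), who assume Gaussian covariates and a linear outcome. They show that a debiased ridge estimator of a population mean is inconsistent under inverse probability weighting. Their Appendix N.3 shows that, under strict overlap, weights proportional to $1/(\pi-\omega)$ can repair it. Our correction has this form when the target population is the whole study. We also use the leave-one-out methods of Silverstein and Bai (1995) and El Karoui et al. (2013).

In this article the treatment-free function may be nonlinear, the propensity score may depend on all covariates, and strict overlap is not needed. We find the necessary and sufficient condition that replaces (1) in high dimensions, and determine when weights satisfying it exist. Section 2 gives the results, Section 3 works through an example, and Section 4 discusses limitations. All proofs are in the Supporting Information.

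## 2 Methodology

### 2.1 Notation and Assumptions

We consider one treatment decision and assume stable unit treatment values and ignorability. The data $(X_i,A_i,Y_i)$, $i=1,\dots,n$, are independent copies of $(X,A,Y)$, whose law may depend on $n$. Here $A\in\{0,1\}$ and $X=(1,X^{(1)},\dots,X^{(p-1)})^\top$. The vector $Z$ consists of the first $q$ entries of $X$, namely the intercept and the candidate tailoring variables. Strong heredity therefore holds. Write
$$d=p+q,\qquad \kappa=d/n,\qquad \pi_1(x)=\pi(x)=P(A=1\mid X=x),\qquad \pi_0=1-\pi_1.$$
The blip model is correct and the treatment-free function $f$ is unknown:
$$Y=f(X)+AZ^\top\psi+\varepsilon,\qquad E(\varepsilon\mid X,A)=0.$$
For a weight function $w$, put $W=w(A,X)$. The dWOLS estimator $(\hat\beta,\hat\psi)$ minimizes $\sum_iW_i(Y_i-X_i^\top\beta-A_iZ_i^\top\psi)^2$, and is set to zero if the minimizer is not unique.

We write $\|\cdot\|$ for Euclidean and operator norms and $\|\cdot\|_k$ for the $L^k$ norm. The constants $K\ge1$ and $M_k$ below do not depend on $n$.

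**(C1)** $(X^{(1)},\dots,X^{(p-1)})^\top=\Sigma^{1/2}\zeta$, where $\Sigma$ has eigenvalues in $[1/K,K]$. The coordinates of $\zeta$ are independent, with mean zero, variance one, densities bounded by $K$, and $E\exp(\zeta_j^2/K)\le2$.

**(C2)** For some $\beta$, the function $\xi=f(X)-X^\top\beta$ satisfies $\|\xi\|_k+\|\varepsilon\|_k\le M_k$ for every $k$.

**(C3)** The weights are *regular*: $0\le w\le K$, and the probabilities $\rho_a=P(A=a,\,W\ge1/K)$ satisfy
$$\rho_a\ge q/n+1/K\quad(a=0,1),\qquad \rho_0+\rho_1\ge\kappa+1/K.$$

**(C4)** $0<\pi(X)<1$ almost surely, and the law of $\pi(X)$ does not depend on $n$.

Condition (C3) says that the weights are bounded and that enough patients have non-negligible weight for the model to be fitted. It allows trimming, and it allows $w$ to depend on $n$ and on the true law of $(X,A)$. The positive constants $c,C$ may change from line to line. They depend only on the fixed quantities in the hypotheses and on the order of any moment being bounded.

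### 2.2 Effective Weights

A heavily weighted patient pulls the fitted regression toward their own outcome, which shrinks their residual. With many covariates this effect does not vanish. Theorem 1 will show that it replaces $w$ by the *effective weight*
$$\tilde w(a,x)=\frac{w(a,x)}{1+\ell_aw(a,x)},\tag{2}$$
where $(\ell_0,\ell_1)$ solves
$$\ell_a=\frac{q}{n\omega_a}+\frac{p-q}{n(\omega_0+\omega_1)},\qquad \omega_a=E\{\pi_a(X)\tilde w(a,X)\}.\tag{3}$$
Let $(\beta_*,\psi_*)$ minimize $E\{\tilde w(A,X)(Y-X^\top\beta-AZ^\top\psi)^2\}$ over both coefficient vectors. Define
$$m_a(x)=\frac{\pi_a(x)\tilde w(a,x)}{\omega_a},\qquad \Delta=\tfrac12E|m_1(X)-m_0(X)|.$$
Thus $m_a$ is the density, relative to the law of $X$, of the effectively weighted covariates in arm $a$. The imbalance $\Delta$ is the total variation distance between the two arms.

### 2.3 Leverage-Corrected Weights

For $0<s<1$, let
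$$b_s(x)=\min\Big\{\frac{\pi_1(x)}{s},\frac{\pi_0(x)}{1-s}\Big\},\qquad R(s)=E\,b_s(X),\qquad \kappa^*=\max_{q/d\le s\le p/d}R(s).\tag{4}$$
Given $t\in(0,1)$, put $t_1=t$, $t_0=1-t$, $\nu_a=\{q+t_a(p-q)\}/n$ and $s=\nu_1/\kappa$. When $\kappa<R(s)$, define
$$w_t(a,x)=\frac{t_a\,b_s(x)}{R(s)\pi_a(x)-\nu_a\,b_s(x)}.\tag{5}$$
The choice $t=1/2$ gives
$$w_{1/2}=\frac{w^{\rm M}}{2E\min(\pi_0,\pi_1)-\kappa\,w^{\rm M}},$$
where $w^{\rm M}=\min(\pi_0,\pi_1)/\pi_a$ is the matching weight of Li and Greene (2013). These weights generally violate (1). They require neither knowledge of $\Sigma$ nor any change to the regression software.

### 2.4 Asymptotic Properties

**Theorem 1.** *Limit of dWOLS: Under (C1)–(C3), equations (2)–(3) have a unique nonnegative solution. For every $k\ge2$, unit vector $u$ and $y>0$,*
$$P\{|u^\top(\hat\psi-\psi_*)|>y\,n^{-1/2}\}\le Cy^{-k}+Ce^{-cn}.$$

If $f$ is linear, then $\psi_*=\psi$ for all regular weights, so one half of double robustness is automatic. We therefore call a sequence of regular weights *doubly robust* if $u^\top(\hat\psi-\psi)\to0$ in probability, uniformly over unit vectors $u$ and functions $|f|\le1$.

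**Theorem 2.** *Necessary and Sufficient Balance: Under (C1)–(C3),*
$$\|\psi_*-\psi\|\le C\|m_1-m_0\|_2\le C\Delta^{1/2}.$$
*If $q\ge2$, then also*
$$\sup_{|f|\le1}\|\psi_*-\psi\|\ge c\Delta.$$
*Hence, for $q\ge2$, regular weights are doubly robust if and only if $\Delta\to0$.*

**Remark.** The lower bound needs a candidate tailoring variable. When $q=1$, it is enough that the effectively weighted propensity score be linear in $x$, as equation (13) shows. A single continuous tailoring variable forces that score to be constant.

**Corollary 1.** *Absolute Value Weights: Assume (C1), (C2) and (C4), with $\pi(X)$ nonconstant and $q\ge2$. Suppose that $P(A=a)\ge q/n+\delta$ for both arms and $\kappa\le1-\delta$, for a fixed $\delta>0$. Then the weights $|a-\pi(x)|$ are regular, and*
$$c\kappa\le\sup_{|f|\le1}\|\psi_*-\psi\|\le C\kappa.$$

Thus the standard weights are doubly robust exactly when $d=o(n)$. They are uniformly root-$n$ consistent exactly when $d=O(\sqrt n)$. Our main result gives the range available to any regular weights.

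**Theorem 3.** *Sharp Threshold: Assume (C1), (C2) and (C4), and fix $\delta\in(0,1)$.*

*(a) If $\kappa\le(1-\delta)\kappa^*$, there is a $t$ for which $w_t$ is regular and $\Delta=0$. For these weights $\psi_*=\psi$, and $u^\top(\hat\psi-\psi)=O_p(n^{-1/2})$ for every $f$ satisfying (C2) and every unit vector $u$.*

*(b) All regular weights satisfy $\Delta\ge1-\kappa^*/\kappa$. If $q\ge2$ and $\kappa\ge(1+\delta)\kappa^*$, no sequence of regular weights is doubly robust.*

When $q=p$, the only allowed value of $s$ is $1/2$. Least squares can then be computed up to $p=n\min\{E\pi,1-E\pi\}$, but it can be made doubly robust only up to
$$p=n\,E\min\{\pi,1-\pi\}.$$

**Remark.** Suppose that each patient is kept with a probability depending on $(a,x)$. The kept patients form a randomized trial with constant treatment probability $s$ exactly when that probability is $s\,b(x)/\pi_1(x)$ for the treated and $(1-s)b(x)/\pi_0(x)$ for the controls, for some $b\le b_s$. The largest such trial has expected size $nR(s)$.

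Consequently, $\kappa<\kappa^*$ holds exactly when some such trial has, in expectation, more than $p+q$ patients in total and more than $q$ in each arm. One direction is immediate from (4). For the other, thin the larger arm until $s\in[q/d,p/d]$; more than $d$ patients remain. These are the counts needed to fit the model. Regular weights therefore cannot reach a higher dimension than discarding patients would.

### 2.5 Variable Selection

The next result allows estimated weights and as many as $p-1$ candidate tailoring variables.

**Corollary 2.** *Doubly Robust Selection: Assume (C1) and (C2). Let $w$ be the weights (5) computed from a working propensity score $\pi^\dagger$, and suppose that they are regular. Compute $\hat\psi$ with any data-dependent weights $\hat W_i$ such that $\epsilon_n=\max_i|\hat W_i-W_i|=o_p(1)$. If $\pi^\dagger=\pi$ or $f$ is linear, then*
$$u^\top(\hat\psi-\psi)=O_p(n^{-1/2}+\epsilon_n).$$
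*Suppose further that $h_n\ge n^{-1/2+\eta}$ for some $\eta>0$, that $\epsilon_n=o_p(h_n)$, and that every nonzero interaction satisfies $|\psi_j|\ge2h_n$. Then $\{j\ge1:|\hat\psi_j|>h_n\}$ is the true set of tailoring variables with probability tending to one.*

For fixed $t$ and $\kappa\le(1-\delta)R(s)$, the weights (5) are Lipschitz in $\operatorname{logit}\pi$ and in $R(s)$. A logistic treatment model with a fixed number of covariates, with $R(s)$ estimated by a sample mean, therefore gives $\epsilon_n=O_p\{(\log n/n)^{1/2}\}$. Since (5) depends on $q$, the weights should be recomputed before the selected model is refitted.

A vanishing penalty does not remove the bias of Corollary 1. The adaptive pdWOLS objective is
$$\frac1{2n}\sum_iW_i(Y_i-X_i^\top\beta-A_iZ_i^\top\psi)^2+\lambda(1-\alpha)\sum_j\Big|\frac{\beta_j}{\hat\beta_j}\Big|+\lambda\alpha\sum_j\Big|\frac{\tau_j}{\hat\tau_j}\Big|,\qquad \psi_j=\psi_0\tau_j\beta_j.$$
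Here $0<\alpha<1$, and hats denote the unpenalized fit, whose coefficients are assumed nonzero. Any of the main-effect penalties may be omitted.

**Corollary 3.** *Penalized dWOLS: Assume (C1)–(C3), and let $N$ be the number of penalty terms. With probability at least $1-Ce^{-cn}$, every fit whose objective is no larger than that of the unpenalized fit satisfies $\|\hat\psi^{\rm pen}-\hat\psi\|^2\le C\lambda N$.*

When $\lambda N\to0$, the conclusions of Theorems 2 and 3 about consistency therefore also apply to pdWOLS.

### 2.6 Estimation Above the Threshold

The threshold limits weighting, but the blip remains estimable beyond it. To show this we use the DR-learner of Kennedy (2023). Split the sample into $\lceil4K\rceil$ folds of nearly equal size. For patient $i$ in fold $l$, let $(\hat\beta_{-l},\hat\psi_{-l})$ be the unweighted fit from the other folds, and put
$$\phi_i=Z_i^\top\hat\psi_{-l}+\frac{A_i-\pi^\dagger(X_i)}{\pi^\dagger(X_i)\{1-\pi^\dagger(X_i)\}}\big(Y_i-X_i^\top\hat\beta_{-l}-A_iZ_i^\top\hat\psi_{-l}\big).$$
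Let $\hat\psi^{\rm aug}$ be the unweighted least squares coefficient of $\phi$ on $Z$ in the whole sample.

**Proposition 1.** *Augmentation: Assume (C1), (C2), $\operatorname{Var}(\varepsilon\mid X,A)\le K$ and $1/K\le\pi^\dagger\le1-1/K$. Suppose that the constant weight $1$ is regular. If $\pi^\dagger=\pi$ or $f$ is linear, then $u^\top(\hat\psi^{\rm aug}-\psi)=O_p(n^{-1/2})$ for every unit vector $u$.*

## 3 A Worked Example

Let the covariates and the noise be independent standard normal variables. Let $\pi(x)=0.8$ if $x^{(1)}>0$ and $\pi(x)=0.2$ otherwise. Set $Y=(X^{(1)})^2+\varepsilon$, so that treatment has no effect. Take any $q\ge2$, and let $\kappa=2/9$.

For the absolute value weights, $\ell_0=\ell_1=1$ solves (3). Indeed, it gives $\omega_a=0.08(1/1.2+1/1.8)=1/9$, and the right side of (3) is then $\kappa/(2\omega_a)=1$. Hence
$$m_1(x)=1+0.2\operatorname{sign}(x^{(1)}),\qquad m_0(x)=1-0.2\operatorname{sign}(x^{(1)}).$$
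Put $\mu=E|X^{(1)}|$, so that $E|X^{(1)}|^3=2\mu$. Regressing $(X^{(1)})^2$ on $X^{(1)}$ under each density gives slopes $\pm0.2\mu/(1-0.04\mu^2)$. Therefore
$$\psi_{*1}=\frac{0.4\mu}{1-0.04\mu^2}\approx0.33,$$
and the other entries of $\psi_*$ vanish.

Although the propensity score is known, dWOLS converges to a rule that tailors an ineffective treatment on $X^{(1)}$. If $q$ is fixed, main effects are unpenalized and $\lambda\to0$, then pdWOLS selects $X^{(1)}$ with probability tending to one, by Corollary 3.

The corrected weights with $t=1/2$ are proportional to $1/(\pi_a-1/9)$. They favor the less likely treatment by a factor of $7.75$ instead of $4$, and they give $\psi_*=0$.

In this example $R(s)=0.1/\{s(1-s)\}$ for $0.2\le s\le0.8$, and $R$ is maximized at the ends of that interval. Table 1 gives the resulting ranges.

**Table 1.** Range of $\kappa=(p+q)/n$ over which each method is doubly robust in the example.

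| Method | $q=p$ | $q\ge2$ fixed |
|---|---|---|
| Absolute value weights | $\kappa\to0$ | $\kappa\to0$ |
| Corrected weights, $t=1/2$ | $\kappa<0.4$ | $\kappa<0.4$ |
| Best regular weights | $\kappa<0.4$ | $\kappa<0.625$ |
| Augmented estimator | $\kappa<1$ | $\kappa<1$ |

## 4 Discussion

Keeping all main effects protects against omitted confounders, but it changes which weights provide double robustness. Below $\kappa^*$, the weights (5) restore the property. Above it, a different kind of estimator is needed. The threshold depends only on $p$, $q$ and the distribution of the propensity score, so it can be assessed before outcomes are examined.

The impossibility result concerns regular weights that are functions of a patient's own treatment and covariates. It does not cover unbounded or negative weights, or weights optimized jointly over the observed sample. Its proof uses continuity of the covariates, and we do not settle the boundary case $\kappa/\kappa^*\to1$. Theorem 1 allows a centering error of order $n^{-1/2}$, so it gives a rate but not confidence intervals. Treatment models with a number of estimated parameters proportional to $n$, heavily penalized main effects, and multiple stages require further work.

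## Supporting Information

### A Preliminaries

Multiply the nonconstant covariates by the inverse of the lower triangular Cholesky factor of $\Sigma$. This preserves the span of $Z$ and transforms coefficients by matrices with bounded norms and bounded inverses. We may thus assume that $X=(1,\tilde X^\top)^\top$, where $\tilde X$ is an orthogonal transformation of $\zeta$. In particular, $EXX^\top=I$.

Write $X=(Z^\top,V^\top)^\top$ and use the equivalent regressor
$$U=(AZ^\top,(1-A)Z^\top,V^\top)^\top.$$
Its coefficient is $\theta=(\theta_1,\theta_0,\theta_V)$, and the blip coefficient is $\theta_1-\theta_0$. Let $P_1,P_0,P_V$ be the projections on the three blocks. Then $U=J_AX$, where $J_a$ has orthonormal columns and $J_aJ_a^\top=P_a+P_V$. Bold letters denote data matrices.

By equivariance we may subtract $X^\top\beta+AZ^\top\psi$ from $Y$. We then have $\psi=0$ and $Y=\xi+\varepsilon$, with all moments bounded. In probability bounds we may assume that $n$ is large.

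We use the following facts, with $k\ge2$.

**(F1)** Unit linear forms in $X$ are uniformly sub-Gaussian. So are those in $U$, since $|u^\top U|\le\sum_a|u^\top J_aX|$.

**(F2)** For a fixed matrix $B$, $\|X^\top BX-\operatorname{tr}B\|_k\le C\|B\|_F$. This is the Hanson–Wright inequality (Rudelson and Vershynin, 2013), with (F1) applied to the terms involving the intercept.

**(F3)** Every orthogonal projection of $\tilde X$ on a subspace of dimension at most three has density at most $C$ (Rudelson and Vershynin, 2015, Theorem 1.1).

**(F4)** Let $F$ be a function of at most $n$ independent observations, and let $F_{(i)}$ not depend on the $i$th. Then $\|F-EF\|_k\le C\sqrt n\max_i\|F-F_{(i)}\|_k$. This is Burkholder's (1973) inequality for the Doob martingale of $F$.

**Lemma 1.** *Under (C1) and (C3), with probability at least $1-Ce^{-cn}$,*
$$\|\mathbf U\|\le C_0\sqrt n\qquad\text{and}\qquad\sum_iW_iU_iU_i^\top\succeq cnI,$$
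*for a constant $C_0$. The same holds with one or two specified observations removed.*

*Proof.* For a unit vector $\theta$, (F1) gives $E\exp(\|\mathbf U\theta\|^2/C)\le2^n$. Markov's inequality and a $1/2$-net of size $5^d\le5^n$ give the first bound.

For the second, fix $\eta=1/(4K)$. Every unit vector $u=(u_0,\tilde u)\in\mathbb R^p$ satisfies
$$P(|u^\top X|\le\epsilon)\le C\epsilon^{1-\eta}\qquad(\epsilon>0).\tag{6}$$
It suffices to check this for small $\epsilon$. If $\|\tilde u\|\ge\epsilon^\eta$, use (F3). Otherwise $|u_0|\ge1/2$, and the probability is at most $P(|\tilde u^\top\tilde X|\ge1/4)\le C\epsilon^{k\eta}$, where we take $k\ge1/\eta$.

Retain the observations with $W_i\ge1/K$, and let $N_a$ be the number retained in arm $a$. By Hoeffding's inequality, outside an event of probability $Ce^{-cn}$,
$$N_a\ge q+n/(2K),\qquad N_0+N_1\ge d+n/(2K).$$
This remains true after removing two observations. Condition on the treatments and on which observations are retained. The retained covariate vectors are independent. Their laws are bounded by $1/\rho_a\le K$ times the law of $X$, so (6) still holds for them.

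We use a standard net argument. Let $\mathbf M$ be an $N\times D$ matrix with independent rows, where $D+n/(2K)\le N\le n$. Suppose that its rows satisfy (6) for all vectors in a set $\mathcal T$ of unit vectors. For $\theta\in\mathcal T$, integration of (6) gives $E\exp\{-(\mathbf M\theta)_i^2/\epsilon^2\}\le C\epsilon^{1-\eta}$. Hence
$$P(\|\mathbf M\theta\|\le\epsilon\sqrt N)\le(C\epsilon^{1-\eta})^N.$$
Take a net of $\mathcal T$ of radius $\epsilon\sqrt{N/n}/(2C_0)$ and size at most $(C/\epsilon)^D$. The union bound over the net is at most $C^n\epsilon^{n/(4K)}$, which is at most $e^{-n}$ for a small constant $\epsilon$. Outside this event, $\|\mathbf M\|\le C_0\sqrt n$ implies $\inf_{\mathcal T}\|\mathbf M\theta\|\ge\epsilon\sqrt N/2$.

Apply this first to the retained rows of $\mathbf Z$ in each arm. Both matrices have smallest singular value at least $c_1\sqrt n$. Put $\delta_1=\min\{1/2,c_1/(4C_0)\}$, and let $\mathbf U_r$ consist of the retained rows of $\mathbf U$. If $\|\theta\|=1$ and $\|\theta_V\|\le\delta_1$, then $\|\theta_a\|\ge1/2$ for some $a$. Thus $\|\mathbf U_r\theta\|\ge c_1\sqrt n/4$.

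On the remaining unit vectors, $\|J_a^\top\theta\|\ge\delta_1$ for both $a$. The rows of $\mathbf U_r$ therefore satisfy (6) on that set, with a larger constant. Apply the net argument with $D=d$. Since retained weights are at least $1/K$, the lemma follows. ∎

For $x\in[0,\infty)^2$, put $\omega_a(x_a)=E\{1(A=a)W/(1+x_aW)\}$. Let $T_a(x)$ be the right side of the first equation in (3), evaluated at these values. The next proof uses monotonicity and scaling, as in Yates (1995).

**Lemma 2.** *Under (C3), $T$ has a unique fixed point $\ell$. It satisfies $c\kappa\le\ell_a\le C\kappa$. Moreover, $\|x-\ell\|\le C\|x-T(x)\|$ for every $x\in[0,\infty)^2$.*

*Proof.* The map $T$ is continuous and increasing. Put
$$r_a=\frac{\rho_a-q/n}{\rho_0+\rho_1-2q/n},\qquad v_a=\frac{q+r_a(p-q)}n,\qquad y_a=\frac{K^2v_a}{r_a}.$$
Condition (C3) gives $r_a\ge1/K$ and $\rho_a-v_a=r_a(\rho_0+\rho_1-\kappa)\ge r_a/K$. Therefore
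$$\omega_a(y_a)\ge\frac{\rho_a}{K+y_a}\ge\frac{r_a}{K^2},$$
and so $T(y)\le y$. The iterates of $T$ from zero increase to a fixed point with $\ell_a\le y_a\le K^3\kappa$. Also $\ell_a\ge p/\{n(\omega_0+\omega_1)\}\ge\kappa/(2K)$.

Put $L=K\max_a\ell_a$. For $z\ge1$, we have $(1+z\ell_aW)/(1+\ell_aW)\le(1+zL)/(1+L)$. Hence
$$T(z\ell)\le\frac{1+zL}{1+L}\,\ell,$$
and the reverse inequality holds for $0\le z\le1$. Suppose that $z=\max_ax_a/\ell_a>1$. At a maximizing index, monotonicity gives
$$x_a-T_a(x)\ge\frac{(z-1)\ell_a}{1+L}.$$
Since $\ell_0/\ell_1$ is bounded above and below, both coordinates of $x-\ell$ are at most $C\|x-T(x)\|$. The same argument with $z=\min_ax_a/\ell_a<1$ bounds the coordinates of $\ell-x$. Uniqueness follows. ∎

Lemma 2 gives $cw\le\tilde w\le w$. Together with (C3), (F1) and the expectation of the lower bound in Lemma 1, this yields
$$c\le\omega_a\le C,\qquad m_a\le C,\qquad cI\preceq E(\tilde wUU^\top)\preceq CI.\tag{7}$$

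### B Proof of Theorem 1

Define
$$G=I+\sum_iW_iU_iU_i^\top,\qquad\bar\theta=G^{-1}\sum_iW_iU_iY_i.$$
Subscripts in parentheses denote omitted observations. Since $\|G^{-1}\|\le1$, Lemma 1 shows that $n\|G^{-1}\|$ has bounded moments of every order. So does $\|\bar\theta\|$, because $\bar\theta^\top G\bar\theta\le\sum_iW_iY_i^2$. The same is true with one or two observations omitted.

On the event of Lemma 1,
$$\|\hat\theta-\bar\theta\|=\|(G-I)^{-1}\bar\theta\|\le C\|\bar\theta\|/n.$$
By Markov's inequality, it thus suffices to prove $\|u^\top(\bar\theta-\theta_*)\|_k\le Cn^{-1/2}$ for unit $u\in\mathbb R^d$.

*Step 1: fluctuations.* Put $Q_i=U_i^\top G_{(i)}^{-1}U_i$ and $e_i=Y_i-U_i^\top\bar\theta_{(i)}$. The Sherman–Morrison formula gives
$$G^{-1}U_i=\frac{G_{(i)}^{-1}U_i}{1+W_iQ_i},\qquad \bar\theta-\bar\theta_{(i)}=\frac{W_ie_i\,G_{(i)}^{-1}U_i}{1+W_iQ_i},\qquad Y_i-U_i^\top\bar\theta=\frac{e_i}{1+W_iQ_i}.\tag{8}$$
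Independence and (F1) give $\|e_i\|_{2k}\le C$ and $\|u^\top G_{(i)}^{-1}U_i\|_{2k}\le C/n$. Hence $\|u^\top(\bar\theta-\bar\theta_{(i)})\|_k\le C/n$. By (F4),
$$\|u^\top(\bar\theta-E\bar\theta)\|_k\le Cn^{-1/2},\qquad\|E\bar\theta-E\bar\theta_{(1)}\|\le C/n.\tag{9}$$

*Step 2: quadratic forms.* Write $H=G_{(1)}^{-1}$ and drop the subscript from the first observation. For $j\in\{0,1,V\}$, put $\gamma_j=E\operatorname{tr}(P_jH)$, so that $0\le\gamma_j\le C$.

Omitting a further observation $i$ increases $H$ by a positive semidefinite matrix of rank at most one and norm at most $\|G_{(1,i)}^{-1}\|$. Therefore (F4) gives $\|\operatorname{tr}(P_jH)-\gamma_j\|_k\le Cn^{-1/2}$.

Apply (F2), conditionally on $H$, to $J_a^\top HP_jJ_a$ for each $a$. This matrix has Frobenius norm at most $\sqrt p\,\|H\|$ and trace $\operatorname{tr}\{HP_j(P_a+P_V)\}$. With errors of order $n^{-1/2}$ in every $L^k$, we obtain
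$$U^\top HP_aU\approx1(A=a)\gamma_a,\qquad U^\top HP_VU\approx\gamma_V,\qquad Q\approx\bar\ell_A,\tag{10}$$
where $\bar\ell_a=\gamma_a+\gamma_V$.

*Step 3: the fixed point.* Take expectations in $\operatorname{tr}P_j=\operatorname{tr}(P_jGG^{-1})$ and use (8):
$$\frac{\operatorname{tr}P_j}{n}=\frac{E\operatorname{tr}(P_jG^{-1})}n+E\Big\{\frac{W}{1+WQ}\,U^\top HP_jU\Big\}.$$
The first term on the right is $O(1/n)$. The map $x\mapsto W/(1+Wx)$ is bounded by $K$ and is $K^2$-Lipschitz on $[0,\infty)$. Thus (10) gives
$$\frac qn=\omega_a(\bar\ell_a)\gamma_a+O(n^{-1/2}),\qquad\frac{p-q}n=\{\omega_0(\bar\ell_0)+\omega_1(\bar\ell_1)\}\gamma_V+O(n^{-1/2}).$$
Since $\omega_a(\bar\ell_a)\ge\rho_a/(K+\bar\ell_a)\ge c$, it follows that $\bar\ell=T(\bar\ell)+O(n^{-1/2})$. Lemma 2 and (10) now imply
$$\|Q-\ell_A\|_2\le Cn^{-1/2}.\tag{11}$$

*Step 4: the mean.* The normal equations are $\sum_iW_iU_i(Y_i-U_i^\top\bar\theta)=\bar\theta$. By (8),
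$$E\Big\{\frac{W}{1+WQ}\,Ue\Big\}=\frac{E\bar\theta}{n}.$$
Replace $W/(1+WQ)$ by $\tilde w(A,X)$. By (11), the error in any unit direction $u$ is at most
$$K^2\|Q-\ell_A\|_2\|u^\top U\|_4\|e\|_4\le Cn^{-1/2}.$$
Hence $\|E(\tilde wUe)\|\le Cn^{-1/2}$. Because $\bar\theta_{(1)}$ is independent of the first observation,
$$E(\tilde wUe)=E(\tilde wUU^\top)(\theta_*-E\bar\theta_{(1)}).$$
Equations (7) and (9) complete the proof. ∎

### C Proof of Theorem 2

Put $t_a=\omega_a/(\omega_0+\omega_1)$, $m=t_0m_0+t_1m_1$ and $g=t_1m_1/m$, with $g=t_1$ where $m=0$. The function $g$ is the effectively weighted propensity score. We have $t_a\ge c$, $m\le C$, $Em=1$, $E(mg)=t_1$, and
$$m(g-t_1)=t_0t_1(m_1-m_0).\tag{12}$$
Let $\Gamma X$ be the projection of $gZ$ on linear functions of $X$ in $L^2(m\,dP)$. The partitioned regression formula gives
$$\psi_*-\psi=S^{-1}E\{m\,(gZ-\Gamma X)\,\xi\}.\tag{13}$$
Here $S$ is the Schur complement of the $X$ block in the second moment matrix of $(X,AZ)$ under the weight $\tilde w/(\omega_0+\omega_1)$. By (7), its eigenvalues lie in $[c,C]$.

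*Upper bound.* Let $\xi^\perp$ be the residual of $\xi$ under the same projection. By (7) the projection coefficient has bounded norm, so $\|\xi^\perp\|_4\le C$. Strong heredity implies that $Z$ is orthogonal to $\xi^\perp$ in $L^2(m\,dP)$. For unit $u$, therefore,
$$u^\top E\{m(gZ-\Gamma X)\xi\}=E\{m(g-t_1)\,u^\top Z\,\xi^\perp\}.$$
By (12) and Hölder's inequality, this is at most $C\|m_1-m_0\|_2$ in absolute value. Since $m_a\le C$, we also have $\|m_1-m_0\|_2^2\le C\Delta$.

*Lower bound.* We first show that, for every $\eta>0$, there is $\epsilon>0$ such that
$$P\{|X^{(1)}r^\top\tilde X+L(\tilde X)|\le\epsilon\|r\|\}\le\eta\tag{14}$$
for all $r\ne0$ and all affine functions $L$.

Normalize $\|r\|=1$. The polynomial depends on a projection of $\tilde X$ of dimension at most three. Its quadratic part has an eigenvalue of absolute value $(1+|r_1|)/2\ge1/2$. On any line parallel to the corresponding eigenvector, the set where the polynomial is at most $\epsilon$ in absolute value has length at most $4\sqrt\epsilon$. For $M\ge1$, Markov's inequality, (F3) and Fubini's theorem bound the probability by $3/M^2+CM^2\sqrt\epsilon$. This proves (14).

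Now put $B=\sup_{|f|\le1}\|\psi_*-\psi\|$. In (13), take $\xi=f$ equal to the sign of the first coordinate of $gZ-\Gamma X$, and then to the sign of the second. We obtain affine functions $L_0=r_0+r^\top\tilde X$ and $L_1$ with
$$E\{m|g-L_0|\}\le CB,\qquad E\{m|gX^{(1)}-L_1|\}\le CB.\tag{15}$$
Since $Em=1$ and $m\le C$, there are constants $M$ and $c_2>0$ such that the event $\mathcal E=\{m\ge1/2,\ |X^{(1)}|\le M\}$ has probability at least $c_2$. On this event,
$$|X^{(1)}L_0-L_1|\le M|g-L_0|+|gX^{(1)}-L_1|.$$
Thus $E\{1_{\mathcal E}|X^{(1)}L_0-L_1|\}\le CB$. By (14) with $\eta=c_2/2$, the same expectation is at least $c\|r\|$. Hence $\|r\|\le CB$.

The first inequality in (15) now gives $E\{m|g-r_0|\}\le CB$. This implies $|t_1-r_0|\le CB$, and hence $E\{m|g-t_1|\}\le CB$. By (12), $\Delta\le CB$.

The final assertion follows from Theorem 1, whose constants are uniform over $|f|\le1$. ∎

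### D Proofs of Theorem 3 and the Corollaries

*Proof of Theorem 3(b).* For any regular weights, put $\nu_a=\ell_a\omega_a$ and $t_a=\omega_a/(\omega_0+\omega_1)$. Equation (3) gives $\nu_a=\{q+t_a(p-q)\}/n$. Thus $\nu_0+\nu_1=\kappa$, and $s=\nu_1/\kappa$ lies in $[q/d,p/d]$.

Since $\tilde w(a,x)\le1/\ell_a$, we have $m_a\le\pi_a/\nu_a$. Consequently,
$$1-\Delta=E\min(m_0,m_1)\le E\min\Big(\frac{\pi_1}{\nu_1},\frac{\pi_0}{\nu_0}\Big)=\frac{R(s)}{\kappa}\le\frac{\kappa^*}{\kappa}.$$
Now apply Theorem 2. ∎

*Proof of Theorem 3(a).* Substituting $\ell_a=\nu_a/t_a$ and $w=w_t$ in (2) gives
$$\tilde w(a,x)=\frac{t_ab_s(x)}{R(s)\pi_a(x)},\qquad\omega_a=t_a.\tag{16}$$
These values satisfy (3). Hence any regular $w_t$ has $m_0=m_1=b_s/R(s)$ and $\Delta=0$. It remains to choose $t$ so that $w_t$ is regular.

We have $\min(\pi_0,\pi_1)\le b_s\le1$. By (C4) and dominated convergence, $R$ extends to a fixed, positive, continuous function on $[0,1]$. The map $t\mapsto s$ is 1-Lipschitz and sends $[0,1]$ onto $[q/d,p/d]$. By uniform continuity, there are a constant $\eta>0$ and a $t\in[\eta,1-\eta]$ such that
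$$\kappa\le(1-\delta/2)R(s).$$
Write $s_1=s$ and $s_0=1-s$. Then $\nu_a=\kappa s_a$, $s_a\ge t_a/2$ and $s_ab_s\le\pi_a$. The denominator in (5) is therefore at least $\delta R(s)\pi_a/2$, and
$$0\le w_t\le\frac{4}{\delta R(s)}.$$
By (16), $\tilde w\le t_a/\{s_aR(s)\}$. Also $\tilde w\le w_t$. If $\rho_a$ is defined with a constant $K'$, then
$$t_a=E\{1(A=a)\tilde w\}\le\frac1{K'}+\frac{\rho_at_a}{s_aR(s)}.$$
Rearranging and using $s_aR(s)\le1$, we find
$$\rho_a\ge s_aR(s)-\frac1{K'\eta}\ge\nu_a+\frac{\delta\eta R(s)}4-\frac1{K'\eta}.$$
For a sufficiently large constant $K'$, this is at least $\nu_a+1/K'$. Since $\nu_a\ge q/n$ and $\nu_0+\nu_1=\kappa$, condition (C3) holds. Theorems 1 and 2 give the remaining claims. ∎

*Proof of Corollary 1.* By (C4), $P(|A-\pi(X)|<1/K')\to0$ as $K'\to\infty$, uniformly in $n$. This gives regularity. For these weights,
$$m_a=\frac{\pi_0\pi_1}{\omega_a(1+\ell_a\pi_{1-a})}.$$
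Since $\ell_a\le C\kappa$, each $m_a$ is uniformly within $C\kappa$ of $\pi_0\pi_1/E(\pi_0\pi_1)$. The upper bound follows from Theorem 2.

As a function of $\pi$, $\log(m_1/m_0)$ has derivative at least $\ell_0/(1+\ell_0)\ge c\kappa$. Choose two fixed, disjoint compact intervals in $(0,1)$, each containing $\pi(X)$ with positive probability. Throughout at least one of them, $|\log(m_1/m_0)|\ge c\kappa$. Both densities are bounded below there, so $\Delta\ge c\kappa$. Theorem 2 gives the lower bound. ∎

*Proof of Corollary 2.* In either case $\psi_*=\psi$, by (16) and Theorem 2, or by (13). Let $\hat\theta_W$ and $\hat\theta_{\hat W}$ be the fits with the two sets of weights, and let $\mathbf W$ and $\hat{\mathbf W}$ be the diagonal weight matrices. By Lemma 1, $\mathbf U^\top\hat{\mathbf W}\mathbf U\succeq cnI$ with probability tending to one. On that event,
$$\hat\theta_{\hat W}-\hat\theta_W=(\mathbf U^\top\hat{\mathbf W}\mathbf U)^{-1}\mathbf U^\top(\hat{\mathbf W}-\mathbf W)(\mathbf Y-\mathbf U\hat\theta_W).$$
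This vector has norm $O_p(\epsilon_n)$, so Theorem 1 gives the rate. Taking $k>1/\eta$ in that theorem and a union bound over at most $n$ coordinates gives $\max_j|\hat\psi_j-\psi_j|<h_n$ with probability tending to one. Correct selection follows. ∎

*Proof of Corollary 3.* At the unpenalized fit, the penalty is at most $\lambda N$. By Lemma 1, the loss at any other fit exceeds the minimum loss by at least $c\|\hat\psi^{\rm pen}-\hat\psi\|^2$. The penalty is nonnegative, so comparing the two objective values proves the claim. ∎

### E Proof of Proposition 1

For large $n$, the constant weight is regular in every training sample, with $2K$ in place of $K$. Lemma 1 therefore applies to these samples and to the full sample. In particular, the training coefficients have norm $O_p(1)$. With $\psi=0$, write
$$u^\top\hat\psi^{\rm aug}=\sum_ia_i\phi_i,\qquad a=\mathbf Z(\mathbf Z^\top\mathbf Z)^{-1}u.$$
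With probability tending to one, $\|a\|\le Cn^{-1/2}$.

Suppose that $f$ is linear, so that we may take $Y=\varepsilon$. The vector $\phi$ is then a linear function of the noise vector, with coefficients depending only on the covariates and treatments. On the events of Lemma 1, this linear map has bounded operator norm. Conditionally, $a^\top\phi$ has mean zero and variance at most $C\|a\|^2\le C/n$.

Suppose instead that $\pi^\dagger=\pi$. Fix a fold $l$, and condition on all covariates and on the data outside the fold. Its pseudo-outcomes are independent. They have mean zero, because the multiplier $(A-\pi)/\{\pi(1-\pi)\}$ has conditional mean zero, while its product with $A$ has conditional mean one.

The conditional variance of the fold's contribution is at most $C\sum_{i\text{ in fold }l}a_i^2y_i$, where
$$y_i=1+\xi_i^2+(X_i^\top\hat\beta_{-l})^2+(Z_i^\top\hat\psi_{-l})^2.$$
Independence of the training sample and (F1) give $\sum_{i\text{ in fold }l}y_i^2=O_p(n)$. By the Sherman–Morrison formula,
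$$|a_i|\le\Big|u^\top\Big(\sum_{j\ne i}Z_jZ_j^\top\Big)^{-1}Z_i\Big|.$$
Lemma 1, a union bound over $i$, and (F1) then give $\sum_ia_i^4=O_p(n^{-3})$. By the Cauchy–Schwarz inequality, the conditional variance is $O_p(1/n)$. Chebyshev's inequality and summation over the fixed number of folds complete the proof. ∎
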